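# The Number of Inequalities Needed for the Weight Region of a Spanning Tree in Multi-Criteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ cost functions on a graph with $n$ vertices and $m$ edges. The weight region of a spanning tree consists of the convex combinations of the costs for which the tree is minimum. The enumeration algorithm of Okamoto & Uno describes this region by $O(mn)$ exchange inequalities, and we ask how many inequalities are needed in the worst case. For three criteria the region is a polygon with $O(m\log n)$ sides, and it can have $\Omega(m\log m)$ sides already in a sparse outerplanar graph. For every fixed $k\ge4$ and $m\ge 2n$, the maximum number of facets is $\Theta(mn)$. If auxiliary variables are allowed, then $k+O(m\,\alpha(m,n))$ inequalities suffice by a construction of Tarjan, where $\alpha$ is the inverse Ackermann function. We prove that this is optimal in the worst case whenever $k\ge m\ge 2n$, and that $k+O(n)$ inequalities suffice in every proper minor-closed class.

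## 1 Introduction

Weighted sums are a basic tool of multi-criteria optimization. Every solution has a *weight region*, the polytope of those convex combinations of the criteria for which it is optimal. Many exact algorithms compute these regions and move across their facets. See Benson & Sun [3] and Przybylski, Gandibleux & Ehrgott [15].

Okamoto & Uno [12] enumerated the spanning trees with a nonempty weight region, with polynomial delay and in polynomial space. Their basic step [12, Lemma 2] is a linear program over the region of one tree. It has an inequality for each exchange of a tree edge with a non-tree edge, so there are $O(mn)$ of them.

Earlier work has mostly counted the regions. For fixed $k$ there are $O(m^{2(k-1)})$ full-dimensional ones; see Onn [13] and Hausbrandt & Ruzika [7]. For $k=2$, Dey [5] gave the upper bound $O(mn^{1/3})$ and Eppstein [6] the lower bound $\Omega(m\log n)$. We ask instead how many inequalities a *single* region needs. To our knowledge this question has not been studied.

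There are two ways to describe a region. The first uses only the $k$ weights as variables, and then we have to count facets. With two criteria the region is an interval. With four criteria, a simple example shows that $\Theta(mn)$ inequalities can be necessary. The delicate case is that of three criteria, where we prove that the maximum number of sides, over graphs with $m$ edges, is $\Theta(m\log m)$. The lower bound holds already for a path in a fan graph. Its proof flattens two smaller instances and merges them, an idea that Skomra & Thomassé [16] used for convexly independent subsets of Minkowski sums. Their result does not apply here, since our inequalities must be irredundant among *all* exchanges of a tree.

The second way allows auxiliary variables. A network due to Tarjan [18, 19] immediately gives a description with $k+O(m\,\alpha(m,n))$ inequalities. The factor $\alpha$ is known to be necessary for monotone networks [17] and for semigroup computations [4]. On the other hand, Komlós [8] verified a minimum spanning tree with $O(m)$ comparisons, so the factor does disappear in some models. We prove that no system of linear constraints avoids it in the worst case when $k\ge m\ge 2n$.

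This proof uses weighted rectangle coverings, as Aprile, Faenza, Fiorini, Huynh & Macchia [1] did for stable set polytopes of bipartite graphs. Pelleriti [14] recently proved a near-cubic lower bound for extended formulations of the whole spanning tree polytope of $K_n$. That bound does not carry over to a weight region, which depends only on the normal cone of one vertex.

Section 2 fixes the terminology. Section 3 counts facets, and Section 4 treats auxiliary variables. Section 5 removes the factor $\alpha$ for proper minor-closed classes. We close with open questions.

## 2 Preliminaries

Let $G=(V,E)$ be a simple connected graph with $n$ vertices and $m$ edges, and let $T$ be a spanning tree. For $f\in E\setminus T$, let $P_f$ be the path of $T$ between the ends of $f$. An *exchange pair* is a pair $(e,f)$ with $e\in P_f$.

Let $\Delta=\{\lambda\in\mathbb R^k:\lambda\ge0,\ \sum_i\lambda_i=1\}$. For cost functions $c_1,\dots,c_k\colon E\to\mathbb R_+$ and an edge $g$, put $w_g(\lambda)=\sum_i\lambda_ic_i(g)$. By the cycle criterion for minimum spanning trees, the weight region of $T$ is
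$$\Lambda(T)=\{\lambda\in\Delta:\ w_e(\lambda)\le w_f(\lambda)\text{ for all exchange pairs }(e,f)\}.$$
We call $w_f-w_e$ the *slack* of the pair. We are interested in the smallest possible output of the following problem.

> **Problem:** WeightRegion
>
> **Input:** a graph $G$, a spanning tree $T$, and $k$ distinct non-negative edge-cost functions
>
> **Output:** a system of linear constraints that describes $\Lambda(T)$.

An *extended formulation* of $\Lambda(T)$ is a system of linear equations and inequalities in $\lambda$ and further variables $z$, whose solution set projects onto $\Lambda(T)$. The least number of inequalities in such a system is denoted by $\operatorname{xc}(\Lambda(T))$.

We use the Ackermann functions $A_1(x)=2^x$ and $A_{i+1}(x)=A_i^{(x)}(2)$, where the superscript denotes iteration. They are increasing and satisfy $A_i(x)>x$ and $A_{i+1}(x)\ge A_i(x+1)$. For $m\ge n$, put
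$$\alpha(m,n)=\min\{i\ge1: A_i(\lfloor m/n\rfloor)>\log_2n\}.$$

## 3 Descriptions in the Original Variables

For lower bounds it is convenient to give each edge $g$ an arbitrary affine function $w_g$ on $\mathbb R^{k-1}$. A *witness* of an exchange pair is a point at which this pair has slack zero and every other pair has positive slack. A pair with a witness is *exposed*.

**Lemma 1.** *If $t\ge2$ pairs are exposed, then there are $k$ distinct non-negative cost functions for which $\Lambda(T)$ has at least $t$ facets.*

*Proof.* Take a simplex with vertices $p_1,\dots,p_k$ whose interior contains a witness of each of these pairs. Put $c_i(g)=w_g(p_i)+C_i$, with constants $C_i$ that make the functions non-negative and distinct. Barycentric coordinates identify the simplex with $\Delta$, and the constants cancel in every slack.

The slack of an exposed pair is not constant, since it is positive at the other witnesses. So near its own witness $\Lambda(T)$ coincides with a closed half-space, and the pair defines a facet. This facet contains none of the other witnesses. □

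### 3.1 Four or More Criteria

**Theorem 2.** *Fix $k\ge4$. For $2n\le m\le\binom n2$, the maximum number of facets of $\Lambda(T)$ is $\Theta(mn)$.*

*Proof.* The definition gives the upper bound. For the lower bound we may assume $n\ge7$. Put $h=\lfloor(n-1)/3\rfloor$ and $s=\min\{h^2,m-n+1\}$.

Let $T$ consist of a path $e_1,\dots,e_h$ with at least $h$ leaves attached to each end. Add edges $f_1,\dots,f_s$ between leaves at opposite ends, and then arbitrary edges until there are $m$. Using three of the $k-1$ coordinates, put
$$w_{e_i}=2ix-i^2,\qquad w_{f_j}=z-2jy+j^2.$$
All other tree edges get the constant weight $-M$, and all other non-tree edges get $M$.

At $(x,y,z)=(i,j,i^2+j^2)$, the slack of $(e_{i'},f_{j'})$ is $(i-i')^2+(j-j')^2$. For large $M$ this point is therefore a witness of $(e_i,f_j)$. Lemma 1 gives $hs=\Omega(mn)$ facets. □

### 3.2 Upper Bound for Three Criteria

With three criteria, a complete bipartite family of exchange pairs turns out to contribute only linearly many sides. We cover all pairs by such families, using tree contraction in the manner of Miller & Reif [11].

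Given sets $V_i\subseteq V$, an *$i$-segment* is a path of $T$ with at least one edge, with both ends in $V_i$, and with no inner vertex in $V_i$. For a path $P$ of $T$, let $P^i$ be the union of the $i$-segments contained in $P$.

**Lemma 3.** *There are sets $V=V_0\supset V_1\supset\dots\supset V_L$, with $|V_{i+1}|\le\frac34|V_i|$ and $|V_L|=1$, such that:*

1. *every component of $T-V_i$ has at most two neighbors in $V_i$;*
2. *there are $|V_i|-1$ $i$-segments, and they are edge-disjoint;*
3. *every $(i+1)$-segment is a union of at most two $i$-segments;*
4. *for every path $P$, the set $P^i$ is the union of $P^{i+1}$ and at most two $i$-segments.*

*Proof.* Suppose that $V_i$ satisfies (1). The $i$-segments are then the edges of $T$ inside $V_i$, together with one path through each component that has two neighbors. They form a tree $T_i$ on $V_i$, which gives (2).

Let $|V_i|\ge2$. At least half of the vertices of $T_i$ have degree at most two, and $T_i$ is bipartite. So $T_i$ has an independent set $S$ of such vertices with $|S|\ge|V_i|/4$. Put $V_{i+1}=V_i\setminus S$.

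A component of $T-V_{i+1}$ is either a component of $T-V_i$ or contains exactly one vertex $v\in S$. In the latter case its neighbors are the neighbors of $v$ in $T_i$. Hence (1) is preserved. Properties (3) and (4) hold because no two consecutive vertices of $V_i$ on a path belong to $S$. □

**Lemma 4.** *If $k=3$, then $\Lambda(T)$ has $O(m\log n)$ facets.*

*Proof.* We may assume that $\Lambda(T)$ is two-dimensional. We have $P_f^0=P_f$ and $P_f^L=\emptyset$. So Lemma 3 writes $P_f$ as a union of at most $2L$ segments, where $L=O(\log n)$.

For a segment $Q$, let $F_Q$ be the set of non-tree edges whose decomposition uses $Q$. Summing over the $O(n)$ segments of all levels, we have
$$\sum_Q|Q|\le Ln,\qquad \sum_Q|F_Q|\le2Lm.$$

If $F_Q\neq\emptyset$, consider the polytope
$$\{(\lambda,t):\lambda\in\Delta,\ w_e(\lambda)\le t\le w_f(\lambda)\text{ for all }e\in Q,\ f\in F_Q\}.$$
It has dimension at most three and at most $|Q|+|F_Q|+3$ facets. By Euler's formula it has at most $2(|Q|+|F_Q|+3)$ vertices. Its projection to $\Delta$ is a polygon with no more sides than that.

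The region $\Lambda(T)$ is the intersection of $\Delta$ with these polygons. Adding up their numbers of sides proves the lemma. □

### 3.3 Lower Bound for Three Criteria

Let $N$ be a power of two. The *fan* has vertices $v_0,\dots,v_N$, tree edges $e_i=v_{i-1}v_i$ for $1\le i\le N$, and non-tree edges $f_j=v_0v_j$ for $2\le j\le N$. Its exchange pairs are the pairs $(e_i,f_j)$ with $i\le j$.

The construction splits the indices by parity, not into a left and a right half. Far away from its own witnesses, each smaller instance is described by one number per edge. We prescribe these numbers in advance, so that they can be used again at every level of the recursion.

**Lemma 5.** *There are affine weights on $\mathbb R^2$ for which at least $\frac N2\log_2N$ exchange pairs of the fan are exposed.*

*Proof.* We add a dummy element $f_1$ and the pair $(e_1,f_1)$. We shall only expose pairs with $i<j$, so the dummy can be dropped at the end. Put
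$$\gamma_{e_i}=-4^{-i},\qquad\gamma_{f_j}=4^{j}.$$

Let $C\subseteq\{1,\dots,N\}$ be an arithmetic progression with difference $d$, whose length $s$ is a power of two. We prove the following by induction on $s$.

> There are weights of the form $w_g(x,y)=\gamma_gy+\ell_g(x)$, with $\ell_g$ affine, for the elements $g$ with index in $C$, such that at least $\frac s2\log_2s$ pairs with $i<j$ are exposed in the system of all pairs with indices in $C$.

For $s=1$ take $\ell_g=0$. For $s\ge2$, let $C_1$ consist of the first, third, fifth, … terms of $C$, and let $C_2$ consist of the others. Take functions $\ell_g$ and finitely many witnesses for $C_1$ and for $C_2$ by induction.

Put $K=2^{d+1}$, and choose $R$ such that $R-|x^*|\ge4^NK$ for each of these witnesses $(x^*,y^*)$. We write $\xi=y+x$ and $\eta=y-x$. For a parameter $\varepsilon\ge0$, define
$$w_g=\begin{cases}\gamma_g\,\xi+\varepsilon\,\ell_g(x+R)+K&\text{if the index of $g$ is in }C_1,\\ \gamma_g\,\eta+\varepsilon\,\ell_g(x-R)&\text{if the index of $g$ is in }C_2.\end{cases}$$
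These weights have the required form. At $\varepsilon=0$ the slack of $(e_i,f_j)$ is given by the following table.

| | $j\in C_1$ | $j\in C_2$ |
|---|---|---|
| $i\in C_1$ | $(4^j+4^{-i})\,\xi$ | $4^j\eta+4^{-i}\xi-K$ |
| $i\in C_2$ | $4^j\xi+4^{-i}\eta+K$ | $(4^j+4^{-i})\,\eta$ |

We exhibit three groups of witnesses, all valid for sufficiently small $\varepsilon>0$.

First, let $(x^*,y^*)$ be a witness for $C_1$. Consider the point with $x=x^*-R$ and $\xi=\varepsilon y^*$. There, the slack of every pair inside $C_1$ is $\varepsilon$ times its old value. As $\varepsilon\to0$, the point tends to one with $\xi=0$ and $\eta=2(R-x^*)\ge2K$. The other three entries of the table are positive at this limit. So the point is a witness of the same pair.

Second, let $(x^*,y^*)$ be a witness for $C_2$. Consider the point with $x=x^*+R$ and $\eta=\varepsilon y^*$. The slacks inside $C_2$ are again multiplied by $\varepsilon$. The limit point has $\eta=0$ and $\xi=2(R+x^*)\ge2\cdot4^NK$, where the other three entries are positive. So this witness survives as well.

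Third, let $\varepsilon=0$ and consider the hyperbola $\xi\eta=1$, $\xi>0$. All entries except the upper right one are positive on it. For a pair with $i\in C_1$ and $j\in C_2$ we have $j-i\ge d$, and the inequality of arithmetic and geometric means gives
$$4^j\eta+4^{-i}\xi\ \ge\ 2^{\,j-i+1}\ \ge\ K .$$
Equality holds throughout exactly when $j=i+d$ and $\xi=2^{i+j}$. These points are different for different $i$. Hence each of the $s/2$ pairs $(e_i,f_{i+d})$ with $i\in C_1$ has a witness at $\varepsilon=0$. Its slack has the positive coefficient $4^j+4^{-i}$ in $y$. For small $\varepsilon>0$, a small change of $y$ therefore restores slack zero and keeps the other slacks positive.

The three groups expose $2\cdot\frac s4\log_2\frac s2+\frac s2=\frac s2\log_2s$ different pairs. This completes the induction, and $C=\{1,\dots,N\}$ gives the lemma. □

Pendant edges belong to no exchange pair, so we can add them to reach any number of edges. Lemmas 1, 4 and 5 now give the following theorem.

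**Theorem 6.** *Let $k=3$. Every weight region has $O(m\log n)$ sides. For every power of two $N\ge4$, the fan with $2N-1$ edges has cost functions for which one region has at least $\frac N2\log_2N$ sides. Thus the maximum number of sides over graphs with $m$ edges is $\Theta(m\log m)$.*

At a witness of $(e,f)$, the tree $T-e+f$ is also minimum. So the lower bounds of Theorems 2 and 6 also apply to the maximum degree of the graph on which the reverse search of [12] runs.

## 4 Descriptions with Auxiliary Variables

### 4.1 Transmuters

A *transmuter* is an acyclic digraph whose nodes include the edges of $G$, with the following properties. No arc enters a tree edge, and no arc leaves a non-tree edge. There is a directed path from $e\in T$ to $f\notin T$ exactly when $(e,f)$ is an exchange pair. Tarjan [18, 19] showed that, for $m\ge n$, there is always a transmuter with $O(m\,\alpha(m,n))$ arcs.

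**Lemma 7.** *If there is a transmuter with $t$ arcs, then $\operatorname{xc}(\Lambda(T))\le k+t$.*

*Proof.* Introduce a variable $z_v$ for each node. Impose $\lambda\in\Delta$, the equation $z_g=w_g(\lambda)$ for each $g\in E$, and $z_u\le z_v$ for each arc $(u,v)$. These constraints imply $\lambda\in\Lambda(T)$.

Conversely, let $\lambda\in\Lambda(T)$. For each node $v\notin E$, let $z_v$ be the largest weight of a tree edge from which $v$ is reachable, or $0$ if there is none. Then all constraints hold. □

### 4.2 The Lower Bound

We take $k=m$ and let the criteria be the indicator functions of the $m$ edges, so that $w_g(\lambda)=\lambda_g$.

Say that $X\subseteq T$ *meets* a non-tree edge $f$ if $X\cap P_f\ne\emptyset$. A *rectangle* is a pair $(U,F)$ with $U\subseteq T$ and $F\subseteq E\setminus T$. It *certifies* a triple $(e,f,X)$ if
$$e\in U,\qquad f\in F,\qquad X\cap U=\emptyset,\qquad X\text{ meets every member of }F.$$
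The next lemma is the covering bound of Yannakakis [20] in our setting.

**Lemma 8.** *There are $\operatorname{xc}(\Lambda(T))$ rectangles that together certify all triples $(e,f,X)$ in which $(e,f)$ is an exchange pair, $e\notin X$, and $X$ meets $f$.*

*Proof.* Take an extended formulation with inequalities $s_1\ge0,\dots,s_r\ge0$, where the $s_j$ are affine functions and $r=\operatorname{xc}(\Lambda(T))$. For an exchange pair $(e,f)$, the minimum of $\lambda_f-\lambda_e$ over $\Lambda(T)$ is zero, attained at the center of $\Delta$. By linear programming duality, there are numbers $\mu_j^{ef}\ge0$ such that
$$\lambda_f-\lambda_e=\sum_j\mu_j^{ef}s_j$$
on all solutions of the formulation. Let $U_j$ and $F_j$ consist of the first and second members of the pairs with $\mu_j^{ef}>0$.

For nonempty $X\subseteq T$, give weight one to $X$ and to the non-tree edges that it meets, and zero to all other edges. After normalization this is a point of $\Lambda(T)$. A pair $(e,f)$ has positive slack there exactly when $e\notin X$ and $X$ meets $f$.

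Lift this point to a solution of the formulation. If $(e,f)$ has positive slack, then $\mu_j^{ef}s_j>0$ for some $j$. Every pair with a positive coefficient of $s_j$ then has positive slack too. Hence $(U_j,F_j)$ certifies $(e,f,X)$. □

Our instance is a binary tree with paths of very different lengths, in the spirit of [17]. Fix integers $p\ge2$ and $\ell\ge1$.

We define *blocks*, which are intervals of integers. The block of rank $0$ starting at $a$ is $\{a\}$. The block of rank $i\ge1$ starting at $a$ consists of $a$, followed by $p2^a$ consecutive blocks of rank $i-1$. These are its *children*, numbered from $0$. Let $H_i(a)$ be the first integer after this block. We work inside the block $I_0$ of rank $\ell$ starting at $0$. Different blocks of equal rank inside $I_0$ are disjoint.

Take a complete binary tree of height $h\ge H_\ell(0)$, and number its leaves from left to right, starting at $0$. Leaves have height $0$, and the height of an edge is that of its lower end.

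For each integer $0\le y<p2^h$, define a chain of blocks $I_0(y)=I_0\supset I_1(y)\supset\dots\supset I_\ell(y)$ as follows. Let $a_i(y)$ be the first element of $I_i(y)$, and let $I_{i+1}(y)$ be the child of $I_i(y)$ with number $y\bmod p2^{a_i(y)}$.

Add an edge $f_y$ from the leaf $\lfloor y/p\rfloor$ to its ancestor of height $a_\ell(y)+1$. Its tree path has one edge of each height $0,\dots,a_\ell(y)$. Let $e_{y,i}$ be the one of height $a_i(y)$. Two of the edges $f_y$ at the same leaf have different blocks $I_1$, so the graph is simple.

The labels $y$ below a vertex of height $a$ are $p2^a$ consecutive integers. Therefore:

$$\text{if } y\ne y'\text{ and } I_{i+1}(y)=I_{i+1}(y'),\text{ then } e_{y,i}\ne e_{y',i}.\tag{$*$}$$

A *slot* of level $i$ is a pair $(y,i)$ with $0\le i<\ell$. For each slot we define a random set $X_{y,i}$ of edges of the binary tree. It contains all edges of height at least $a_{i+1}(y)$. It also contains each edge of height $a_i(y)$ other than $e_{y,i}$, independently with probability $1/2$. This set always avoids $e_{y,i}$ and meets $f_y$.

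**Lemma 9.** *For every rectangle $(U,F)$,*
$$\sum_{(y,i)}\Pr\big[(U,F)\text{ certifies }(e_{y,i},f_y,X_{y,i})\big]\le2.$$
*This remains true if further leaves and further non-tree edges are added to the graph.*

*Proof.* Call a slot *live* if its term is positive. We may assume that some slot is live. Choose $y^*$ with $f_{y^*}\in F$ such that $a_\ell(y^*)$ is minimum. We prove three claims.

*(a) If $(y,i)$ is live, then $I_i(y)=I_i(y^*)$.* The set $X_{y,i}$ can meet $f_{y^*}$, and it has no edge of height less than $a_i(y)$. So $a_i(y)\le a_\ell(y^*)\le a_\ell(y)$. Hence the interval $I_i(y)$ contains $a_\ell(y^*)$, which proves the claim. From now on we write $a_i=a_i(y^*)$.

*(b) All live slots of level $i$ have the same block $I_{i+1}$.* Suppose that $(y,i)$ and $(y',i)$ are live and that $I_{i+1}(y')$ precedes $I_{i+1}(y)$. All edges on the tree path of $f_{y'}$ have height less than $a_{i+1}(y)$. So $X_{y,i}$ can meet $f_{y'}$ only in $e_{y',i}$. But $f_{y'}\in F$ and $e_{y',i}\in U$, so $(y,i)$ cannot be live.

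*(c) If $(y,i)$ and $(y',i')$ are live and $i<i'$, then $I_{i+1}(y')=I_{i+1}(y^*)$, and this block precedes $I_{i+1}(y)$. In particular $y\ne y'$.* The equality follows from (a). The set $U$ contains $e_{y',i'}$, whose height $a_{i'}$ lies in $I_{i+1}(y^*)$. Since $X_{y,i}$ can avoid $U$, we have $a_{i'}<a_{i+1}(y)$. Thus $I_{i+1}(y^*)$ is an earlier child of $I_i(y^*)$ than $I_{i+1}(y)$.

Now fix a level $i$ with $t\ge1$ live slots, and let $(y,i)$ be one of them. Suppose that exactly $s$ levels greater than $i$ have a live slot.

By (b) and $(*)$, the set $U$ contains $t-1$ edges of height $a_i$ other than $e_{y,i}$. All of them must lie outside $X_{y,i}$.

Next, choose one live slot from each of the $s$ greater levels. By (c), they give $s$ different members of $F$, all with the same block $I_{i+1}(y^*)$. This block precedes $I_{i+1}(y)$, so $X_{y,i}$ can meet each of these members only at height $a_i$. By $(*)$, this forces $s$ different edges of height $a_i$ into $X_{y,i}$.

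The term of $(y,i)$ is therefore at most $2^{-(t-1)-s}$, and level $i$ contributes at most $t\,2^{1-t}2^{-s}\le2^{-s}$. Different levels with live slots have different values of $s$, so the total is at most $2$. The argument does not refer to any added edges. □

There are $\ell p2^h$ slots. Lemmas 8 and 9 therefore give
$$\operatorname{xc}(\Lambda(T))\ge\tfrac12\,\ell\,p\,2^h.\tag{1}$$
It remains to see how large $\ell$ can be.

**Lemma 10.** *We have $H_\ell(0)+4\le A_{2\ell+3}(p)$.*

*Proof.* Write $x=a+p+2$, so that $x\ge4$. We show by induction on $i$ that
$$H_i(a)+p+2\le A_{2i+1}(x).$$
For $i=0$ this says $x+1\le2^x$.

For $i\ge1$ we have $H_i(a)=H_{i-1}^{(t)}(a+1)$, where $t=p2^a\le2^{x-3}$. Hence $t+x\le2^{x-1}\le A_{2i+1}(x-1)$. Since also $x+1\le A_{2i-1}^{(x)}(2)$, the induction hypothesis gives
$$H_i(a)+p+2\le A_{2i-1}^{(t)}(x+1)\le A_{2i}(t+x)\le A_{2i}\big(A_{2i+1}(x-1)\big)=A_{2i+1}(x).$$
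Finally, take $a=0$ and use $A_{2\ell+1}(p+2)\le A_{2\ell+3}(p)$. □

**Theorem 11.** *For $m\ge n$ and every $k$, we have $\operatorname{xc}(\Lambda(T))\le k+O(m\,\alpha(m,n))$. For $2n\le m\le\binom n2$ and $k\ge m$, the maximum of $\operatorname{xc}(\Lambda(T))$ over all instances is $\Theta(k+m\,\alpha(m,n))$.*

*Proof.* The upper bound follows from Lemma 7 and Tarjan's transmuter.

For the lower bound, use the $m$ indicator functions and $k-m$ arbitrary further criteria. The weights $1$ on $T$ and $2$ elsewhere make all slacks positive. So $\Lambda(T)$ has dimension $k-1$, and $\operatorname{xc}(\Lambda(T))\ge k\ge m$. This settles the case $\alpha(m,n)\le5$.

Otherwise put $p=\lfloor m/n\rfloor$ and $\ell=\lfloor(\alpha(m,n)-4)/2\rfloor$. Then $2\ell+3<\alpha(m,n)$, so $H_\ell(0)\le\log_2n-4$ by Lemma 10. Let $h$ be the largest integer with $2^{h+1}-1\le n$. Then $h\ge H_\ell(0)$, and $m\ge2n$ gives
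$$\frac m8\le p2^h\le\frac mn\cdot\frac{n+1}2\le m-n+1.$$
So we can build the instance above, add leaves until there are $n$ vertices, and add non-tree edges until there are $m$ edges.

Setting the weights of the further criteria to zero only adds equations to a formulation. Hence (1) yields $\operatorname{xc}(\Lambda(T))\ge\ell m/16=\Omega(m\,\alpha(m,n))$. □

## 5 Minor-Closed Classes

For the whole spanning tree polytope, Aprile, Fiorini, Huynh, Joret & Wood [2] gave formulations of size $O(n^{3/2})$ in every proper minor-closed class. For a weight region, the segments of Lemma 3 give linear size. We use the theorem of Mader [9]: for every such class there is a constant $d$ such that each simple graph in the class with $t$ vertices has at most $dt$ edges. Mareš [10] used this sparsity of contractions to compute minimum spanning trees in linear time.

**Theorem 12.** *If $G$ belongs to a fixed proper minor-closed class, then $\operatorname{xc}(\Lambda(T))\le k+O(n)$ for every spanning tree $T$ and all cost functions.*

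*Proof.* We build a transmuter. For each $i$ it has a node for every $i$-segment, and a node for every distinct nonempty set $P_f^i$. The nodes of the $0$-segments are the tree edges.

By parts (3) and (4) of Lemma 3, each of the other nodes is the union of at most three nodes. These are segments of a smaller level in the case of a segment, and $i$-segments or $P_f^{i+1}$ in the case of $P_f^i$. We draw an arc from each part to the union. We also draw an arc from $P_f^0$ to $f$. The result is a transmuter.

It remains to count the sets $P_f^i$ for a fixed $i$. Contract each component of $T-V_i$ that has one neighbor into that neighbor, and each component that has two neighbors into a single vertex. This gives a minor of $G$ with fewer than $2|V_i|$ vertices.

If the ends of $f$ have the same image, then $P_f^i$ is empty. Otherwise their images determine the vertices of $V_i$ on $P_f$, and hence determine $P_f^i$. So there are at most $2d|V_i|$ nonempty sets $P_f^i$. Since $\sum_i|V_i|\le4n$ and $m\le dn$, the transmuter has $O(dn)$ arcs. Lemma 7 completes the proof. □

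By Theorem 11, the class of all graphs is thus the only minor-closed class in which $O(k+m)$ inequalities do not always suffice.

## 6 Concluding Remark

Our bounds leave two ranges open. For three criteria, the bounds of Theorem 6 match as functions of $m$, but the lower bound comes from sparse graphs. We do not know the maximum number of sides as a function of both $m$ and $n$.

The lower bound of Theorem 11 needs at least $m$ criteria. We do not know whether a fixed number of criteria can force a superlinear extended formulation. The polygons of Section 3.3 do not, since Theorem 12 applies to fans.

The algorithm of [12] also works for matroids. There the exchange pairs can form any bipartite graph, and the covering argument of Lemma 4 no longer applies. It would be interesting to determine how many sides the weight region of a base can have with three criteria.
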